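\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{On the duality gap of a linear program in $\ell_p$ as a function of $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We pose one countable linear program, with bounded absolute row and column
sums and summable cost and right-hand side, in every space $\ell_p$,
$1\leq p<\infty$. If its matrix has staircase form with $O(n^d)$ rows and
columns in the first $n$ stages, then the dual value for $\ell_p$ does not
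exceed the primal value for $\ell_r$ whenever $1/p-1/r\leq1/d$. We prove that
this inequality and monotonicity are the only restrictions on the two values
as functions of $p$, even for data in $\{-1,0,1\}$. For such programs we
obtain a sharp lower bound for the duality gap and an exact description of
the sets of exponents without gap; these consist of at most $\lceil d\rceil$
intervals.
\end{abstract}

\section{Introduction}

Write $t:=1/p$ and $E_t:=\ell_{1/t}$, with $E_0:=\ell_\infty$. We study how the
values of the problem

\medskip(P$_t$) \ minimize \ $\langle x,c\rangle$ \ s.t. \ $x\in E_t\cap P$, \ $Ax-b\in Q$,

\medskip\noindent and of its dual

\medskip(P$_t^*$) \ maximize \ $\langle b,y\rangle$ \ s.t. \ $y\in E_{1-t}\cap Q^+$, \ $c-A^Ty\in P^+$,

\medskip\noindent depend on $t\in T:={}]0,1]$. The data are the same for all
$t$: the matrix $A$ has bounded absolute row and column sums, $b$ and $c$ are
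summable, and the cones $P$, $Q$ are given by coordinatewise conditions. The
two values are denoted by $\varphi(t)$ and $\psi(t)$.

\smallskip The question is suggested by Z\u{a}linescu's paper \cite{Zal22a}.
That paper gives interiority conditions which exclude a gap, and solves a
problem from \cite{VKTY16} on Gale's example
\[
\text{minimize } x_0\quad\text{s.t.}\quad x_0+\sum\nolimits_{k\geq1}kx_k=1,\quad
\sum\nolimits_{k\geq1}x_k=0,\quad x\geq0
\]
(see \cite{AN87}). Its last section examines the version of Van Slyke and
Wets \cite{VW68}, which is stated for all the spaces $\ell_p$,
$1\leq p<\infty$, at once, and shows that the constraint operator is not
everywhere defined and has no closed graph. Multiplying the $k$th column by
$2^{-k}$ removes this defect and gives a program of the above type with
$\varphi\equiv1$ and $\psi\equiv0$. So the gap can be independent of $p$. We
determine in which ways it can depend on $p$.

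It is known that the choice of spaces matters. Basu, Martin and Ryan
\cite{BMR13,BMR15} show this for the constraint space of a semi-infinite
program, and Ghate \cite{Gha15} designs spaces for which the transposed matrix
gives the dual. Romeijn, Smith and Bean \cite{RSB92} and Romeijn and Smith
\cite{RS98} obtain duality for infinite-horizon programs under additional
conditions, notably transversality. For fixed spaces, the effect of perturbing
the data is studied in \cite{VKTY16,Zal22a,Zal22b,KKM26}. We do not know of an
earlier description of the possible pairs $(\varphi,\psi)$.

\smallskip The answer involves the growth order $d$ of the matrix, defined
below, through the Sobolev exponent. In Section 2 we prove that
\begin{equation}
\psi(s)\leq\varphi(t)\quad\text{for all }s,t\in T\text{ with }s\leq t+1/d.
\label{sob}
\end{equation}
For $d<\infty$ this bounds the gap from below: if one of the values changes
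with $p$, then there is a gap for some $p$. Our main result, Theorem
\ref{main} in Section 3, is the converse. Every pair of nondecreasing
functions satisfying (\ref{sob}) comes from a program of growth order $d$ with
data in $\{-1,0,1\}$; for integer $d$ its matrix can be taken of finite range
on the lattice $\Z^d$. In Section 4 we deduce the possible gap functions and,
for $d<\infty$, the possible sets of exponents without gap. For instance, some
program on $\Z^2$ has no gap exactly for $p\in\{1,3\}$, while no program on
$\Z^2$ has no gap exactly for $p\in\{1,2\}$.

\smallskip We now fix the terminology. We set $\N:=\{0,1,\dots\}$,
$\Rb:=[-\infty,\infty]$, $\inf\emptyset:=\infty$, $\sup\emptyset:=-\infty$ and
$a_+:=\max\{a,0\}$. The notation $a\asymp a'$ means that $a/a'$ stays between
two positive constants.

A \emph{program} consists of countable sets $I$ (rows) and $J$ (variables),
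subsets $I_+\subset I$ and $J_+\subset J$, vectors $b\in\ell_1(I)$ and
$c\in\ell_1(J)$, and a real matrix $A=(a_{ij})$ such that
\[
M:=\max\Big\{\sup\nolimits_i\sum\nolimits_j|a_{ij}|,\
\sup\nolimits_j\sum\nolimits_i|a_{ij}|\Big\}<\infty .
\]
By Schur's test, $A$, $(|a_{ij}|)$ and their transposes have norm at most $M$
on every $E_t$. The condition $x\in P$ means $x_j\geq0$ for $j\in J_+$; the
other variables are \emph{free}. The condition $Ax-b\in Q$ means
$(Ax)_i\geq b_i$ for $i\in I_+$ and $(Ax)_i=b_i$ otherwise. Accordingly,
$y\in Q^+$ means that the \emph{multiplier} $y_i$ is nonnegative for
$i\in I_+$. The \emph{dual constraint of} $x_j$ is $(A^Ty)_j\leq c_j$ for
$j\in J_+$ and $(A^Ty)_j=c_j$ otherwise. For $t\in T$, (P$_t^*$) is the usual
conic dual of (P$_t$). The case $t=0$ will serve only as a tool.

The spaces $E_t$ decrease as $t$ increases. From this and weak duality,
\begin{equation}
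\varphi\text{ and }\psi\text{ are nondecreasing, and }\psi\leq\varphi,
\text{ on }[0,1]. \label{mon}
\end{equation}
A program is \emph{consistent} if (P$_t$) and (P$_t^*$) are feasible for all
$t\in T$. Then $\varphi$ and $\psi$ are finite on $T$, and
$g:=\varphi-\psi:T\to\R_+$ is its \emph{gap function}.

Let $d\in[1,\infty[$ be real. A program has \emph{growth order} $d$, or belongs
to $\mathcal{S}_d$, if there are a \emph{stage} map $\sigma:I\sqcup J\to\N$ and
a constant $C$ such that
\[
a_{ij}\neq0\Rightarrow|\sigma(i)-\sigma(j)|\leq C,\qquad
\#\{\nu\in I\sqcup J\mid\sigma(\nu)\leq n\}\leq C(n+1)^d\quad(n\in\N).
\]
We denote by $\mathcal{S}_\infty$ the class of all programs, and always write
$\delta:=1/d$, with $1/\infty:=0$. For integer $d$, a \emph{program on} $\Z^d$
is one having a map $\pi:I\sqcup J\to\Z^d$, at most $C$-to-one, such that
$a_{ij}\neq0$ implies $\|\pi(i)-\pi(j)\|_\infty\leq C$. It belongs to
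$\mathcal{S}_d$, as one sees by taking $\sigma:=\|\pi(\cdot)\|_\infty$.
Programs with band matrices are programs on $\Z$.

\section{A lower bound for the duality gap}

Polynomial growth allows one to compare feasible points which lie in spaces
that are not in duality.

\begin{theorem}
\label{low}Let $d\in[1,\infty]$. Every program in $\mathcal{S}_d$ satisfies
$(\ref{sob})$.
\end{theorem}

Proof. For $s\leq t$ use (\ref{mon}). Assume that $t<s\leq t+\delta$; in
particular $d<\infty$. Let $x$ be feasible for (P$_t$) and $y$ for (P$_s^*$).
For $n\geq1$ define the finitely supported function
$\chi_n(\nu):=\min\{1,(2-\sigma(\nu)/n)_+\}$ on $I\sqcup J$. Feasibility gives
\[
\sum\nolimits_j\chi_n(j)x_j(c-A^Ty)_j\geq0,\qquad
\sum\nolimits_i\chi_n(i)y_i(Ax-b)_i\geq0 .
\]
Adding these inequalities we get
\begin{equation}
\langle\chi_nx,c\rangle-\langle b,\chi_ny\rangle\geq
R_n:=\sum\nolimits_{i,j}\big(\chi_n(j)-\chi_n(i)\big)y_ia_{ij}x_j. \label{cut}
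\end{equation}
In each nonzero term of $R_n$ one has $|\chi_n(j)-\chi_n(i)|\leq C/n$, and $j$
belongs to the set $J_n:=\{j\mid n-C\leq\sigma(j)\leq2n+C\}$. H\"older's
inequality, used twice, yields
\[
|R_n|\leq\frac{CM}{n}\,\|y\|_{E_{1-s}}\|x|_{J_n}\|_{E_s}
\leq\frac{CM}{n}\,(\#J_n)^{s-t}\,\|y\|_{E_{1-s}}\|x|_{J_n}\|_{E_t}.
\]
Here $(\#J_n)^{s-t}=O(n)$ because $d(s-t)\leq1$, and
$\|x|_{J_n}\|_{E_t}\to0$ because $t>0$. So $R_n\to0$. Since $b,c$ are summable
and $x,y$ are bounded, (\ref{cut}) gives
$\langle x,c\rangle\geq\langle b,y\rangle$ in the limit. \qed

The cut-off used here is the customary one for removing a boundary term at
infinity; compare \cite{Kar81} for Stokes' theorem on noncompact manifolds.

\begin{corollary}
\label{osc}Consider a consistent program in $\mathcal{S}_d$, $d<\infty$. For
$t,s\in T$ with $t\leq s\leq t+\delta$ one has
$g(t)\geq\psi(s)-\psi(t)$ and $g(s)\geq\varphi(s)-\varphi(t)$. Consequently,
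\begin{equation}
\sup_Tg\geq\frac1{\lceil d\rceil}\max\Big\{\sup_T\varphi-\inf_T\varphi,\
\sup_T\psi-\inf_T\psi\Big\}. \label{oscb}
\end{equation}
\end{corollary}

Proof. Each of the first two inequalities is equivalent to
$\psi(s)\leq\varphi(t)$. For (\ref{oscb}), divide $[t,1]$ into $\lceil d\rceil$
equal intervals, add the corresponding inequalities, and let $t\to0$. \qed

\begin{example}
\label{flow}Let $d\geq2$ be an integer. Consider the problem of sending as much
flow as possible, up to one unit, from the origin of $\Z^d$ to infinity:

\smallskip minimize \ $-x$ \ s.t. \ $x\geq0$, \ $-x\geq-1$, \
$\operatorname{div}u-x\mathbf{1}_{\{0\}}=0$,

\smallskip\noindent where $u$ has one free coordinate for each edge. Its gap is
$1$ for $1<p\leq d/(d-1)$ and $0$ for the other $p\in[1,\infty[$.
\end{example}

Indeed, the dual constraints of $u$ force the multipliers of the vertex
equations to be constant. For $t<1$ the constant is $0$, and $\psi(t)=-1$. For
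$t=1$ it can be $1$, and $\psi(1)=0$. Theorem \ref{low} gives $\varphi(t)=0$
for $t\geq1-\delta$. For $t<1-\delta$ one has $\varphi(t)=-1$, because $E_t$
contains the unit flow on $\N^d$ which sends
$\frac{v_j+1}{n+d}\binom{n+d-1}{d-1}^{-1}$ from $v$ to $v+e_j$, where
$n:=\|v\|_1$. This is the urn flow of \cite{LP10}, and the threshold is the
known parabolic index of $\Z^d$ \cite{Mae77}, in dual form. Notice that the gap
occupies an interval of values of $t$ of length exactly $1/d$.

\medskip

Next we locate the interiority condition of \cite{Zal22a} in this picture. We
use the following case of \cite[Prop.\ 2(iii)]{Zal22a}. If $A:X\to Y$ is a
continuous linear operator between Banach spaces, $P$ and $Q$ are closed convex
cones, and $b$ lies in the core (algebraic interior) of $A(P)-Q$, then the
primal and dual values are equal, possibly to $-\infty$.

\begin{proposition}
\label{int}Consider a program on $\Z^d$ with finitely supported $b$. If the
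condition
\begin{equation}
b\text{ lies in the core of }K_t:=A(P\cap E_t)-(Q\cap E_t)\text{ in }E_t
\label{rob}
\end{equation}
holds for one $t\in T$, then it holds for all $t\in T$. In this case
$\varphi=\psi$ is constant on $T$.
\end{proposition}

Proof. Since $K_t$ is a convex cone, (\ref{rob}) is equivalent to
$K_t-\R_+b=E_t$. Form a matrix $B=(b_{ij})$ from the columns of $A$, the
negatives of the columns of the free variables, the negative unit vectors
indexed by $I_+$, and $-b$. It satisfies the same hypotheses as $A$, with
larger constants $C$ and $M$, and (\ref{rob}) says that $B$ maps the positive
cone of $E_t$ onto $E_t$. With $q:=1/(1-t)$, this is equivalent to the
existence of $K>0$ such that
\begin{equation}
\|y\|_q\leq K\|(B^Ty)_+\|_q\quad\forall y\in\ell_q. \label{one}
\end{equation}
Indeed, $y\mapsto\|(B^Ty)_+\|_q$ is the support function of the image $W$ under
$B$ of the positive part of the unit ball of $E_t$. If $W$ is absorbing, then
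(\ref{one}) follows from the uniform boundedness principle. If (\ref{one})
holds, then the closure of $W$ contains the ball of radius $1/K$, and
successive approximation gives surjectivity.

Assume (\ref{one}) for one $q$. Choose $\varepsilon>0$ with
$KM(e^{C\varepsilon}-1)\leq1/2$, fix $i_0\in I$, and set
$w(\nu):=\exp(-\varepsilon\|\pi(\nu)-\pi(i_0)\|_\infty)$. For
$y\in\ell_\infty$ one has $wy\in\ell_1$ and
\[
(B^T(wy))_j\leq w(j)(B^Ty)_j+(e^{C\varepsilon}-1)\sum\nolimits_i|b_{ij}|\,w(i)|y_i|.
\]
So (\ref{one}) gives $\|wy\|_q\leq2K\|w(B^Ty)_+\|_q$, whence
\[
|y_{i_0}|\leq2K\sum\nolimits_je^{-\varepsilon\|\pi(j)-\pi(i_0)\|_\infty}\big((B^Ty)_j\big)_+ .
\]
The kernel on the right has bounded row and column sums. By Schur's test,
(\ref{one}) holds, with another constant, for every $q\in[1,\infty]$.

Thus (\ref{rob}) holds for all $t\in T$, and $\varphi=\psi$ by the quoted
result. Theorem \ref{low} and (\ref{mon}) now show that $\varphi$ is constant
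on each interval of length at most $\delta$, hence on $T$. \qed

Proposition \ref{int} is a one-sided analogue of the fact that lower $\ell_p$
bounds for localized matrices do not depend on $p$ \cite{ABK08,Tes10}; the
exponential weight goes back to Combes and Thomas \cite{CT73}. It shows that,
for programs on $\Z^d$ with finitely supported $b$, condition (\ref{rob}) is
available only when nothing depends on $p$.

\section{On programs with prescribed primal and dual values}

In this section we show that Theorem \ref{low} cannot be improved.

\begin{theorem}
\label{main}Let $d\in[1,\infty]$ and $\varphi,\psi:T\to\Rb$. The following
assertions are equivalent:

\emph{(i)} $\varphi$ and $\psi$ are the primal and dual values of a program in
$\mathcal{S}_d$;

\emph{(ii)} $\varphi$ and $\psi$ are nondecreasing and satisfy $(\ref{sob})$;

\emph{(iii)} $\varphi$ and $\psi$ are the primal and dual values of a program in
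$\mathcal{S}_d$ for which $b$ and $c$ are finitely supported, all entries of
$A$, $b$, $c$ lie in $\{-1,0,1\}$, and which is a program on $\Z^d$ if $d$ is
an integer.
\end{theorem}

The proof has two main steps. For $d>1$, Lemma \ref{tree} gives programs for
which (\ref{sob}) is an equality whenever $s=t+\delta$. Lemma \ref{raise} then
increases the primal value at will without changing the dual value. For $d=1$
the second step is applied twice, once to a program and once to a transpose.
Both steps force a variable $z_0$ to exceed each of a dense family of numbers
on a prescribed set of exponents.

Let $\mathcal{C}_d$ be the class of programs described in (iii), except that
the entries of $A$ may be any integers. They are bounded because $M<\infty$.

Fix a sequence $(\alpha_k)_{k\in\N}$ as follows. It starts at $\alpha_0:=0$
and, for $m=0,1,\dots$ in turn, moves from $0$ to $m+1$, then to $-m-1$, and
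back to $0$, by steps of length $2^{-m}$. Every dyadic rational occurs
infinitely often, and $|\alpha_k|\leq k$. The steps
$\eta_k:=\alpha_{k+1}-\alpha_k$ satisfy $\eta_0=1$ and
$\eta_k/\eta_{k+1}\in\{\pm1,\pm2\}$.

Given integers $0=n_0<n_1<\cdots$, let $k(n):=k$ for $n_k\leq n<n_{k+1}$, and
put $\varepsilon_n:=k(n+1)-k(n)\in\{0,1\}$ and
$\theta_n:=\eta_{k(n)}/\eta_{k(n+1)}$. The \emph{line} associated with $(n_k)$
is the following system in the free variables $z_n,u_n$:
\begin{equation}
u_0=1,\qquad2\theta_nu_{n+1}-u_n=0,\qquad2z_{n+1}-z_n+\varepsilon_nu_n=0\qquad(n\in\N).
\label{line}
\end{equation}

\begin{lemma}
\label{lline}The following assertions hold:

\emph{(i)} The solutions of $(\ref{line})$ are $u_n=2^{-n}\eta_{k(n)}$,
$z_n=2^{-n}(z_0-\alpha_{k(n)})$, with arbitrary $z_0\in\R$. They are summable.

\emph{(ii)} For each $n$, the affine function $z_0-\alpha_{k(n)}-2^nz_n$ is a
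finite linear combination of the differences between the two sides of the
equations $(\ref{line})$.

\emph{(iii)} If the transpose of the matrix of $(\ref{line})$ maps a bounded
family of multipliers to a vector which vanishes except possibly at the
coordinate of $z_0$, then this family is zero.
\end{lemma}

Proof. (i) follows by induction. For (ii), the equations involving only
variables of index at most $n$ form a finite solvable system, and the function
vanishes on its solutions.

(iii) Denote the three kinds of multipliers by $\mu$, $\mu_n$, $\zeta_n$. The
column of $z_{n+1}$ gives $\zeta_{n+1}=2\zeta_n$, and so all $\zeta_n$ vanish by
boundedness. The column of $u_{n+1}$ then gives $\mu_{n+1}=2\theta_n\mu_n$.
Since $|\theta_n|\geq1$, all $\mu_n$ vanish. The column of $u_0$ gives
$\mu=0$. \qed

The next lemma supplies weights which detect the inequality
$f(\tau)>\alpha_k$, including at its endpoint. Its assertion (ii) is what
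allows infinitely many of them to be used together.

\begin{lemma}
\label{weights}Let $D\geq1$ and let $f:[-1,1]\to\Rb$ be nondecreasing. There
are integer powers of two $w_{k,l}$ $(k,l\in\N)$ such that:

\emph{(i)} the ratios $w_{k,l+1}/w_{k,l}$ take finitely many values, and
$w_{k,l}\geq2^{-Dl}(l+1)^{-2}$;

\emph{(ii)} for each $h\in\N$ there is $C_h$ such that
$w_{k,l}\leq C_hw_{h,l}$ for all $k,l$ with $\alpha_k\geq\alpha_h$;

\emph{(iii)} for all $k\in\N$, $\tau\in[-1,1]$ and $r\in[0,1]$,
\[
(2^{D\tau l}w_{k,l})_l\in E_r\Leftrightarrow f(\tau)\leq\alpha_k,\qquad
(2^{-D\tau l}/w_{k,l})_l\in E_r\Leftrightarrow f(\tau)>\alpha_k .
\]
\end{lemma}

Proof. The set $\{f>\alpha_k\}$ is $[\tau_k,1]$ or $]\tau_k,1]$ for some
$\tau_k\in[-1,1]$, the empty set being $]1,1]$. Put $\lambda_k:=-2$ in the first
case and $\lambda_k:=2$ in the second. Let $\widehat w_{k,l}$ be the least
integer power of two which is not smaller than
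$2^{-D\tau_kl}(l+1)^{-\lambda_k}$.

The sequence $(2^{D(\tau-\tau_k)l}(l+1)^{-\lambda_k})_l$ lies in $E_r$ exactly
when $\tau<\tau_k$, or $\tau=\tau_k$ and $\lambda_k=2$. Its reciprocal lies in
$E_r$ exactly in the remaining cases. So (iii) holds for $\widehat w$. So does
(i), the ratios being in $[2^{-D-3},2^{D+3}]$.

If $\alpha_h\leq\alpha_k$, then either $\tau_h<\tau_k$, or $\tau_h=\tau_k$ and
$\lambda_h\leq\lambda_k$. In both cases
$\widehat w_{k,l}=O(\widehat w_{h,l})$ as $l\to\infty$. Set
\[
w_{k,l}:=\min\{\widehat w_{h,l}\mid h\leq k,\ \alpha_h\leq\alpha_k\}.
\]
For each fixed $k$ one has $w_{k,l}\asymp\widehat w_{k,l}$, and so (iii) holds.
The bounds in (i) are preserved by taking minima. Finally, let
$\alpha_k\geq\alpha_h$. Then $w_{k,l}\leq w_{h,l}$ if $k\geq h$, and
$w_{k,l}=O(w_{h,l})$ for each of the finitely many $k<h$. This proves (ii).
\qed

We shall use the following fact repeatedly. If a set is divided into blocks of
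cardinalities $\asymp2^{Dl}$ $(l\geq l_0)$, and a vector takes the value
$\beta_l$ on the $l$th block, then
\begin{equation}
\text{this vector lies in }E_r\ \Leftrightarrow\ (2^{Drl}\beta_l)_{l\geq l_0}\in E_r
\qquad(r\in[0,1]). \label{block}
\end{equation}

\begin{lemma}
\label{tree}Let $d\in{}]1,\infty]$ and let $f:[-1,1]\to\Rb$ be nondecreasing.
There is a program in $\mathcal{C}_d$ with primal value $f(t)$ and dual value
$f(t-\delta)$ for every $t\in T$.
\end{lemma}

Proof. Put $D:=1/(1-\delta)$ and $\kappa:=D-1=1/(d-1)$, and take the weights of
Lemma \ref{weights}. Fix an integer $L\geq D+1$, and set $n_0:=0$ and
$n_{l+1}:=n_l+L\lceil2^{\kappa l}\rceil$.

Consider the tree whose vertices are the pairs $v=(n,\omega)$ with $n\in\N$ and
$\omega\in\{0,1\}^{k(n)}$. For $n\geq1$ the parent of $v$ is
$v':=(n-1,\omega')$, where $\omega'$ consists of the first $k(n-1)$ letters of
$\omega$. We call $n$ the \emph{level} and $k(n)$ the \emph{generation} of $v$.
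Generation $l$ has $\asymp2^{Dl}$ vertices. The vertices whose word has no
letter $1$ form the \emph{spine}. The others are divided into the subtrees
$G_k$ $(k\geq1)$, where $G_k$ consists of the vertices whose word begins with
$0^{k-1}1$. The root of $G_k$ is $o_k:=(n_k,0^{k-1}1)$. On each level of
generation $l\geq k$, the subtree $G_k$ has $2^{l-k}$ vertices. For $v\in G_k$
of generation $l$ write $w_v:=w_{k,l}$.

The program has the variables of the line associated with $(n_l)$ and a free
variable $x_v$ for each $v$ off the spine. It minimizes $z_0$ subject to
(\ref{line}) and
\begin{equation}
x_{o_k}+z_{n_k}\geq0,\qquad x_v-\frac{w_v}{w_{v'}}\,x_{v'}=0\quad
(v\in G_k\setminus\{o_k\},\ k\geq1). \label{treeq}
\end{equation}
By Lemma \ref{weights}(i), multiplying these equations by one fixed power of
two makes their coefficients bounded integers. This changes neither value, and
we compute with the form (\ref{treeq}).

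\smallskip\emph{The primal value.} The constraints say that $x_v=\xi_kw_v$ on
$G_k$, for numbers $\xi_k$ such that
$\xi_kw_{k,k}\geq2^{-n_k}(\alpha_k-z_0)$. If $z_0<f(t)$, choose $k\geq1$ with
$z_0<\alpha_k<f(t)$. Then $\xi_k>0$, and $x|_{G_k}\notin E_t$ by (\ref{block})
and Lemma \ref{weights}(iii).

If $z_0>f(t)$, choose $h$ with $f(t)<\alpha_h<z_0$, and take
$\xi_k:=2^{-n_k}(\alpha_k-z_0)_+/w_{k,k}$. The sequence $(\xi_k)$ is bounded,
because $n_k\geq(D+1)k$, $|\alpha_k|\leq k$ and
$w_{k,k}\geq2^{-Dk}(k+1)^{-2}$. Moreover, $\xi_k=0$ unless $\alpha_k>\alpha_h$.
By Lemma \ref{weights}(ii) there is $C'$ such that $0\leq x_v\leq C'w_{h,l}$ for
all $l$ and all $v$ of generation $l$ off the spine. So $x\in E_t$, again by
(\ref{block}) and Lemma \ref{weights}(iii). The primal value is therefore
$f(t)$.

\smallskip\emph{The dual value.} Let $y_v$ be the multiplier of the row of
(\ref{treeq}) which belongs to $v$; for $v=o_k$ this is the inequality. The dual
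constraint of $x_v$ is
\begin{equation}
w_vy_v=\sum\nolimits_{a\text{ child of }v}w_ay_a . \label{cons}
\end{equation}
Hence the sum of $w_vy_v$ over any level of $G_k$ equals $w_{k,k}y_{o_k}$. The
mean of $y$ over a level of $G_k$ of generation $l$ is thus
\[
\overline y_v:=w_{k,k}\,y_{o_k}\,2^{k-l}/w_{k,l}.
\]
This formula itself defines a solution of (\ref{cons}) on $G_k$, and passing to
means does not increase the norm of $E_{1-t}$. So, for a given $y_{o_k}>0$, the
equations (\ref{cons}) on $G_k$ have a solution in $E_{1-t}$ if and only if
$\overline y\in E_{1-t}$. Since $D(1-t)-1=-D(t-\delta)$, (\ref{block}) and Lemma
\ref{weights}(iii) show that this happens if and only if
\begin{equation}
\alpha_k<f(t-\delta). \label{avail}
\end{equation}

Assume (\ref{avail}). Take the multipliers $\overline y$ on $G_k$ with
$y_{o_k}:=2^{n_k}$, zero on the other subtrees, and those of Lemma
\ref{lline}(ii) for $n=n_k$ on the line. The resulting vector $y\in E_{1-t}$
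satisfies $\langle A\mathbf{x}-b,y\rangle=z_0-\alpha_k$ for every finitely
supported vector $\mathbf{x}$ of all the variables. So it is dual feasible, with
value $\alpha_k$. Hence the dual value is at least $f(t-\delta)$.

Conversely, let $y\in E_{1-t}$ be dual feasible. Then $y_{o_k}\geq0$, and
$y_{o_k}=0$ unless (\ref{avail}) holds. For real $z_0\geq f(t-\delta)$, let
$\mathbf{x}\in\ell_1$ consist of the corresponding solution of (\ref{line}) and
of $x_v:=0$ for all $v$. Since $A^Ty=c$,
\[
z_0-\langle b,y\rangle=\langle A\mathbf{x}-b,y\rangle
=\sum\nolimits_{k\geq1}y_{o_k}2^{-n_k}(z_0-\alpha_k)\geq0 .
\]
Hence the dual value is at most $f(t-\delta)$.

\smallskip\emph{The class of the program.} Place $x_v$ and its row at $v$.
Place $z_n$, $u_n$ and the equations of index $n$ at the spine vertex of level
$n$, and the equation $u_0=1$ at level $0$. Each nonzero coefficient joins
vertices at distance at most two in the tree, and each row and column has at
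most three nonzero entries. This settles the case $d=\infty$.

Let $d<\infty$. On generation $l\geq1$ one has $n\asymp2^{\kappa l}$. So there
are $O(2^{Dl})=O(n^d)$ vertices of level at most $n$, and the level serves as
the stage.

Let $d$ be an integer, and put $m:=d-1=1/\kappa$. For a word $\omega$, let
$\beta(\omega)\in[0,1[^m$ be the point whose $j$th coordinate has the binary
digits $\omega_j,\omega_{j+m},\dots$, completed by zeros. In the maximum norm,
distinct words of length $l$ give points at distance at least
$2^{-\kappa l-1}$, and appending the $l$th letter moves the point by at most
$2^{-\kappa l}$. Since $n\asymp2^{\kappa l}$, the map
$(n,\omega)\mapsto(n,\lfloor n\beta(\omega)\rfloor)\in\Z^d$ has fibers of bounded
cardinality and sends adjacent vertices to points at bounded distance. So we
have a program on $\Z^d$. \qed

Trees with lengthening branches, placed in a lattice to carry a flow to
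infinity, are familiar from the study of transience \cite{DS84}. Here each
subtree has its own gains $w_v/w_{v'}$, which move the interval found in
Example \ref{flow} to a prescribed position.

\begin{lemma}
\label{raise}Let $d\in[1,\infty]$, let a program in $\mathcal{C}_d$ have the
values $\varphi_0$, $\psi_0$ on $[0,1]$, and let $f:[0,1]\to\Rb$ be
nondecreasing. There is a program in $\mathcal{C}_d$ with the values
$\max\{\varphi_0,f\}$ and $\psi_0$ on $[0,1]$.
\end{lemma}

Proof. Extend $f$ by $f(0)$ to $[-1,0[$, and apply Lemma \ref{weights} with
$D=1$. Take the line with $n_k:=k$, so that $z_n=2^{-n}(z_0-\alpha_n)$.

Enumerate the triples of integers $(k,l,m)$ with $0\leq k\leq l$ and
$1\leq m\leq2^{l-k}$. To each triple in turn assign an interval $[e,e']$ of
$\N$, lying to the right of those already chosen, such that
\[
\alpha_e=\alpha_k,\qquad2^{e'-e}\,2^{-e}=2^{-k}w_{k,l}.
\]
This is possible because $\alpha_e=\alpha_k$ for arbitrarily large $e$, and
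$2^{-k}w_{k,l}$ is an integer power of two. For each interval introduce free
variables $v_e,\dots,v_{e'}$ and the rows
\begin{equation}
v_e+z_e\geq0,\qquad v_{n+1}-2v_n=0\quad(e\leq n<e'). \label{amp}
\end{equation}
The new program minimizes $z_0$ subject to the old constraints, (\ref{line}),
all the rows (\ref{amp}), and $z_0-\langle x,c\rangle\geq0$, where $c$ is the old
cost.

Boundedly many new rows and variables carry the index $n$. We place them at
stage $n$, or at $(n,0,\dots,0)\in\Z^d$. The last row has finitely many nonzero
entries, and so it only changes the constants. Hence the new program belongs to
$\mathcal{C}_d$.

\smallskip\emph{The primal value.} The rows (\ref{amp}) give
$v_{e'}\geq2^{-k}w_{k,l}(\alpha_k-z_0)$. If $z_0<f(t)$, choose $k$ with
$z_0<\alpha_k<f(t)$. For each $l\geq k$ this lower bound occurs $2^{l-k}$ times.
So $v\notin E_t$, by (\ref{block}) and Lemma \ref{weights}(iii).

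If $z_0>f(t)$, choose $h$ with $f(t)<\alpha_h<z_0$, and take $v_e:=(-z_e)_+$ on
each interval. Then
\[
0\leq v_{e'}=2^{-k}w_{k,l}(\alpha_k-z_0)_+\leq C'w_{h,l},
\]
with $C'$ independent of the triple, by Lemma \ref{weights}(ii) and
$|\alpha_k|\leq k$. There are $2^{l+1}-1$ triples with a given $l$. So the family
of the end values $v_{e'}$ lies in $E_t$. Since
$\sum_{n=e}^{e'}v_n\leq2v_{e'}$, also $v\in E_t$. It follows that the primal
value is $\max\{\varphi_0(t),f(t)\}$.

\smallskip\emph{The dual value.} Consider a dual feasible vector; it is bounded.
The free variable $v_{e'}$ has zero cost and occurs in only one row, so the
multiplier of that row is zero. Going backwards through
$v_{e'-1},\dots,v_e$, all the multipliers of (\ref{amp}) vanish. By Lemma
\ref{lline}(iii), so do those of (\ref{line}). The dual constraint of $z_0$ then
forces the multiplier of $z_0-\langle x,c\rangle\geq0$ to be $1$. The remaining
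dual constraints and the objective are those of the old dual problem.
Conversely, each old dual feasible vector extends in this way. So the dual value
is $\psi_0(t)$. \qed

\emph{Proof of Theorem \ref{main}.} The implication (iii)$\Rightarrow$(i) is
clear, and (i)$\Rightarrow$(ii) follows from (\ref{mon}) and Theorem \ref{low}.
Assume (ii). We first find a program in $\mathcal{C}_d$ whose values satisfy
\begin{equation}
\varphi_0(t)=\psi(\min\{t+\delta,1\}),\qquad\psi_0(t)=\psi(t)\qquad(t\in T).
\label{tight}
\end{equation}

For $d>1$, apply Lemma \ref{tree} with $f(\tau):=\psi(\min\{\tau+\delta,1\})$
for $\tau>-\delta$ and $f(\tau):=-\infty$ otherwise.

Let $d=1$, and put $\gamma:=-\psi(1)$. Minimize $z_0$ subject to the line with
$n_k=k$ and to $z_n\geq0$ for those $n$ with $\alpha_n<\gamma$. This program is
in $\mathcal{C}_1$, and its primal value is $\gamma$ on $[0,1]$. If
$\alpha_n<\gamma$, the multiplier $2^n$ for $z_n\geq0$, together with those of
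Lemma \ref{lline}(ii), is dual feasible with value $\alpha_n$. By weak duality
the dual value is $\gamma$ too. Apply Lemma \ref{raise} with
$f(r):=-\psi(1-r)$ for $r\in[0,1[$ and $f(1):=\infty$. Since $f\geq f(0)=\gamma$,
we get a program in $\mathcal{C}_1$ with the values $f$ and $\gamma$ on $[0,1]$.

Now transpose this program: replace $(A,b,c)$ by $(-A^T,-c,-b)$, and exchange
$(I,I_+)$ with $(J,J_+)$. The result is in $\mathcal{C}_1$. Up to the sign of the
objective, its primal and dual problems at $t$ are the previous dual and primal
problems at $1-t$. Its values at $t\in T$ are therefore $-\gamma=\psi(1)$ and
$-f(1-t)=\psi(t)$. This is (\ref{tight}).

In both cases $\varphi_0\leq\varphi$ on $T$, by (\ref{sob}). Lemma \ref{raise},
with $f:=\varphi$ on $T$ and $f(0):=-\infty$, gives a program in $\mathcal{C}_d$
with the values $\varphi$ and $\psi$ on $T$.

It remains to reduce the entries of its matrix. Let $N:=\max|a_{ij}|$. Replace
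each $x_j$ by $x_{j,1},\dots,x_{j,N}$, where $x_{j,1}$ keeps the cost and the sign
condition of $x_j$, and the other copies are free and have zero cost. Add the
equations $x_{j,m}-x_{j,1}=0$ for $2\leq m\leq N$, and replace $a_{ij}x_j$ by
$\operatorname{sgn}(a_{ij})\sum_{m\leq|a_{ij}|}x_{j,m}$. Place the copies and the
new equations where $x_j$ was. The class and the primal value are unchanged. For
$m\geq2$, the dual constraint of $x_{j,m}$ says that the multiplier of the
corresponding new equation is
$-\sum_{i:|a_{ij}|\geq m}\operatorname{sgn}(a_{ij})y_i$. These multipliers form a
vector of $E_{1-t}$ whenever $y\in E_{1-t}$. After substituting them, the dual
constraint of $x_{j,1}$ becomes that of $x_j$. So the dual value is unchanged as
well. \qed

Observe that splitting the free variables and adding slack variables preserves
both values and all the properties in (iii). Thus the programs of Theorem
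\ref{main} can be written, like Gale's example, with constraints $Ax=b$,
$x\geq0$.

\section{On the gap function and its zeros}

For $g:T\to\R$ and $t\leq s$ in $T$, the \emph{negative variation} $N_g(t,s)$ is
the supremum of $\sum_{i=1}^m(g(t_{i-1})-g(t_i))_+$ over all partitions
$t=t_0\leq\dots\leq t_m=s$. It is additive with respect to the interval.

\begin{corollary}
\label{gap}Let $d\in[1,\infty]$. A function $g:T\to\R_+$ is the gap function of
a consistent program in $\mathcal{S}_d$ if and only if $N_g(t,1)<\infty$ for all
$t\in T$ and
\begin{equation}
N_g(t,s)\leq g(t)\quad\text{for all }t,s\in T\text{ with }t\leq s\leq t+\delta.
\label{var}
\end{equation}
The program can be chosen as in Theorem \emph{\ref{main}(iii)}.
\end{corollary}

Proof. Let $g=\varphi-\psi$ be such a gap function. Since $\varphi$ and $\psi$
are nondecreasing, $N_g(t,s)\leq\psi(s)-\psi(t)<\infty$ for $t\leq s$. By
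(\ref{sob}), this is at most $g(t)$ when $s\leq t+\delta$.

Conversely, put $\psi(t):=-N_g(t,1)$ and $\varphi:=g+\psi$. For $t\leq s$ one has
$\psi(s)-\psi(t)=N_g(t,s)\geq(g(t)-g(s))_+$, and so both functions are
nondecreasing. Condition (\ref{var}) and $g\geq0$ give (\ref{sob}). Apply Theorem
\ref{main}. \qed

For $d=\infty$ condition (\ref{var}) is void, and every nonnegative function of
locally bounded variation on $T$ is a gap function. So the gap may be positive
at a single exponent, or may vanish exactly on a Cantor set. For finite $d$ the
situation is rigid: absence of a gap interpolates between $\ell_p$ and $\ell_r$
when $|1/p-1/r|\leq1/d$, and this is the only rule.

\begin{corollary}
\label{zero}Let $d\in[1,\infty[$ and $Z\subset T$. One has
$Z=\{t\in T\mid\varphi(t)=\psi(t)\}$ for some program in $\mathcal{S}_d$ if and
only if
\begin{equation}
[\,t,s\in Z\ \text{ and }\ t<s\leq t+\delta\,]\ \Rightarrow\ [t,s]\subset Z.
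\label{interp}
\end{equation}
The program can be chosen consistent and as in Theorem \emph{\ref{main}(iii)}.
Such a set $Z$ has at most $\lceil d\rceil$ connected components, and this number
is attained.
\end{corollary}

Proof. If there is no gap at $t$ and at $s$, where $t<s\leq t+\delta$, then
$\varphi(s)=\psi(s)\leq\varphi(t)=\psi(t)$. By monotonicity both values equal one
constant on $[t,s]$. This proves (\ref{interp}).

Assume (\ref{interp}). Points in different components of $Z$ are more than
$\delta$ apart. So the number $m$ of components satisfies $(m-1)\delta<1$, that
is, $m\leq\lceil d\rceil$. Conversely, $T$ contains $\lceil d\rceil$ points with
mutual distances greater than $\delta$, and they form a set satisfying
(\ref{interp}).

Let $Z_1,\dots,Z_m$ be the components of $Z$ from left to right, and set
\[
\psi(t):=\max\big(\{0\}\cup\{k\mid Z_k\cap{}]0,t]\neq\emptyset\}\big),\qquad
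\varphi(t):=\min\big(\{m+1\}\cup\{k\mid Z_k\cap[t,1]\neq\emptyset\}\big).
\]
Both functions are nondecreasing, and they coincide exactly on $Z$. If
$k:=\psi(s)>\varphi(t)=:l$, then there are $z\in Z_k$ and $z'\in Z_l$ with
$t\leq z'<z\leq s$, whence $s-t>\delta$. So (\ref{sob}) holds, and Theorem
\ref{main} applies. \qed

In particular, for a band matrix the exponents without gap form an interval,
possibly empty or reduced to a point.

\begin{example}
Let $d\in[1,\infty[$ and $0<\varepsilon<d-\lceil d\rceil+1$. The functions
$\varphi(t):=\lceil dt-\varepsilon\rceil$ and $\psi:=\varphi-1$ satisfy Theorem
\emph{\ref{main}(ii)}. The resulting program has $g\equiv1$, while $\varphi$
increases from $0$ to $\lceil d\rceil$. Hence the constant in $(\ref{oscb})$ is
the best possible for every $d$.
\end{example}

To summarize, the gap in the rescaled example of Gale is the same in every
$\ell_p$, and for programs on $\Z^d$ with finitely supported $b$ the interiority
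condition (\ref{rob}) removes the gap in all these spaces at once. Between these
two cases, the primal and dual values of a program of growth order $d$ can
depend on $p$ in every monotone way allowed by (\ref{sob}), and in no other way.

\end{document}
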